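\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\cV}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\He}{He}

\title{Mean Field Residual Networks: A Short Proof of the Depth Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the laws of Yang and Schoenholz for lengths, angles and gradients in wide random residual networks.
Their central result is that the cosine between two inputs approaches its limit polynomially in the depth.
We obtain it for tanh and for fractional powers of ReLU from one linear recurrence, with no expansion of the tanh covariance, no Bessel functions and no comparison with differential equations.
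For these activations, rates previously given up to a factor $l^{o(1)}$ at depth $l$ become asymptotic equivalences.
The original cosine laws need two corrections, and we prove that both are necessary: one initial cosine can converge faster than all others, and for small powers of ReLU the output bias changes the exponent.
\end{abstract}

\section{Introduction}

Earlier work \cite{poole,deepinfo} found that a wide random feedforward network, unless its variances are tuned to a critical curve, loses the angle between two inputs exponentially fast.
Yang and Schoenholz \cite{ys} discovered that skip connections slow this loss to a power law.
They computed the exponents for tanh and for the $\alpha$th power of ReLU, together with the growth of activations and gradients.
These laws, collected in their Table 2 and stated formally in their Appendix B, form the main theorem of that paper.

Here we prove the whole table, with its constants. Four parts of the original argument are replaced.
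\begin{itemize}
\item Six lemmas that expand the tanh covariance at infinite variance become one inequality comparing tanh with the sign function.
\item Four lemmas on Bessel integrals, used to locate the fixed point for $\alpha$-ReLU, become one application of Fatou's lemma.
\item The catalogue of difference equations, and the separate treatments of the cosine for tanh and for $\alpha<1$, become one exact linear recurrence.
\item The second-order expansion of the $\alpha$-ReLU length, used for the gradients, becomes a telescoping product.
\end{itemize}
No lemma of \cite{ys} is assumed. Beyond basic analysis, we use only the Hermite expansion of a Gaussian covariance.
The main text explains the argument; Appendix \ref{app:list} has the statements and Appendix \ref{app:proofs} the proofs.

\section{Background}

Daniely, Frostig and Singer \cite{dfs} wrote the correlation map of a layer as a power series with nonnegative coefficients.
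Liang and Tran-Bach \cite{lt} read this series as the generating function of a branching process, and Joudaki and Hofmann \cite{jh} used it to prove global convergence for the iterates of a fixed map.
We borrow this use of convexity.
Their rates do not apply here, because the growing variance makes the map change with the layer and tend to the identity.

For ReLU, whose kernel is due to Cho and Saul \cite{cs}, the rate $l^{-2}$ in residual networks without biases also appears in Hayou, Doucet and Rousseau \cite{hdr}; see also \cite{stable}.
Our proof of that case is the classical one for a neutral fixed point, with a rescaling that absorbs the biases.
Alekseev \cite{alekseev} recently derived related fixed point and gradient laws for transformers with tanh-like nonlinearities.

We know of no proof of the cosine rates for tanh and for $\alpha<1$ other than that of \cite{ys}.
Several of its ideas are retained: the arcsine limit, the convexity of the $\alpha$-ReLU kernel, the view of a layer as a small step along a drift, the unrolling of a linear recurrence, and the expansion of the tanh length by repeated substitution.

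\section{Preliminaries}\label{sec:prelim}

A \textbf{full residual network (FRN)} of width $N$ computes
\[
h_l=\mathbf w_lx_{l-1}+\mathbf b_l,\qquad x_l=x_{l-1}+\mathbf v_l\phi(h_l)+\mathbf a_l .
\]
The entries of $\mathbf w_l,\mathbf b_l,\mathbf v_l,\mathbf a_l$ are independent centered Gaussians of variances $w/N,b,v/N,a$.
Thus $w,b,v,a$ are the $\sigma_w^2,\sigma_b^2,\sigma_v^2,\sigma_a^2$ of \cite{ys}.
A \textbf{reduced residual network (RRN)} has $x_l=x_{l-1}+\phi(h_l)$ with $\phi$ odd.

Call $\phi$ \textbf{tanh-like} if it is measurable, odd, bounded by $1$, and tends to $1$ at $+\infty$; the monotonicity required in \cite{ys} is not needed.
The \textbf{$\alpha$-ReLU} is $\psi_\alpha(x)=\max(x,0)^\alpha$.
For standard Gaussians $Z,Z'$ of correlation $c$, put
\[
\V\phi(q)=\E\,\phi(\sqrt qZ)^2,\qquad \W\phi(q,cq)=\E\,\phi(\sqrt qZ)\phi(\sqrt qZ').
\]
By homogeneity, $\V\psi_\alpha(q)=\cV_\alpha q^\alpha$ with $\cV_\alpha=2^{\alpha-1}\Gamma(\alpha+\frac12)/\sqrt\pi$, and $\W\psi_\alpha(q,cq)=\cV_\alpha q^\alpha J_\alpha(c)$ for a function $J_\alpha$ independent of $q$.

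Take two inputs of equal length.
As $N\to\infty$, let $p_l$ and $q_l$ be the mean squares of the coordinates of $x_l$ and $h_l$, and let $\gamma_l$ and $\lambda_l$ be the corresponding mean products for the two inputs.
The \textbf{cosine} is $e_l=\gamma_l/p_l$, and $s_l=p_l-\gamma_l$ is half the normalized squared distance.
The mean square gradient of a loss with respect to $x_l$ is $\chi_l$, and those with respect to the parameters are $\chi_l^w,\chi_l^b,\chi_l^v,\chi_l^a$.
The mean field model is the following system, for $l\ge1$:
\begin{equation}\label{eq:model}
\begin{aligned}
q_l&=wp_{l-1}+b, & p_l&=p_{l-1}+v\V\phi(q_l)+a,\\
\lambda_l&=w\gamma_{l-1}+b, & \gamma_l&=\gamma_{l-1}+v\W\phi(q_l,\lambda_l)+a,\\
\chi_{l-1}&=\bigl(1+vw\V\phi'(q_l)\bigr)\chi_l,\quad & \chi_l^a&=\chi_l,\qquad \chi_l^v=\V\phi(q_l)\chi_l,\\
\chi_l^b&=v\V\phi'(q_l)\chi_l, & \chi_l^w&=p_{l-1}\chi_l^b .
\end{aligned}
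\end{equation}
The RRN is the case $v=1$, $a=0$.

To recall where the system comes from, condition on layer $l-1$.
The coordinates of $h_l$ for the two inputs are then independent Gaussian pairs, and averaging over them produces $\V$ and $\W$.
The cross term with $x_{l-1}$ vanishes because the residual branch is centered.
The backward equations come from squaring the chain rule, under the mean field convention that backward weights are independent copies of the forward ones and that gradients are independent of activations.
As in \cite{ys}, the depth laws are statements about the solutions of \eqref{eq:model}.

\paragraph{Standing assumptions.}
We take $v,w,p_0>0$, $a,b\ge0$ and $-1\le e_0<1$.
For tanh-like $\phi$ with $a=b=0$ we exclude $e_0=-1$, which gives $e_l\equiv-1$.
The case $w=0$ is immediate: $q_l=\lambda_l=b$, both $p_l$ and $\gamma_l$ gain $v\V\phi(b)+a$ per layer, $s_l$ and $\chi_l$ are constant, and $1-e_l=s_0/p_l$.

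\paragraph{Asymptotic notation.}
The symbols $O$ and $\Theta$ ignore signs, and $f\sim g$ means $f/g\to1$.
As in \cite{ys}, $f=\check\Theta(l^r)$ means $|f|=l^{r+o(1)}$.
Constants may depend on $\phi$, the variances and the inputs, but not on layer indices.
The letter $C_0$ denotes a nonzero constant that may differ between formulas.
In the phrase ``all but at most one $e_0$'', the variances and $p_0$ are held fixed.

\section{Overview}

Put
\[
c_l=\frac{\lambda_l}{q_l},\qquad t_l=\frac{q_{l+1}-q_l}{q_l},\qquad K_l(c)=\frac{v\W\phi(q_l,cq_l)+a}{v\V\phi(q_l)+a}.
\]
The forward equations say that $\lambda_{l+1}-\lambda_l=(q_{l+1}-q_l)K_l(c_l)$, that is,
\begin{equation}\label{eq:avg}
c_{l+1}=\frac{c_l+t_lK_l(c_l)}{1+t_l}.
\end{equation}
Neither $t_l$ nor $K_l$ depends on $e_0$.
We will see that $q_l=\Theta(l^\nu)$, $t_l\sim\nu/l$ and $K_l\to K$, where
\begin{equation}\label{eq:K}
\begin{aligned}
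\nu&=1, & K(c)&=\frac{v\frac2\pi\arcsin c+a}{v+a} &&\text{for tanh-like }\phi,\\
\nu&=\frac1{1-\alpha}, & K(c)&=J_\alpha(c) &&\text{for }\phi=\psi_\alpha,\ 0<\alpha<1.
\end{aligned}
\end{equation}
By convexity, $K$ has one fixed point $e^*$ in $[0,1)$, with slope $\kappa=K'(e^*)<1$.

The main step is to follow the unnormalized deviation $X_l=\lambda_l-e^*q_l$.
Let $\kappa_l$ be the slope of the chord of $K_l$ from $e^*$ to $c_l$, or the derivative if the two points coincide. Then, exactly,
\begin{equation}\label{eq:lin}
X_{l+1}=(1+\kappa_lt_l)X_l+f_l,\qquad f_l=(q_{l+1}-q_l)\bigl(K_l(e^*)-e^*\bigr).
\end{equation}
The homogeneous solution grows like $q_l^\kappa$, so the cosine converges like $q_l^{\kappa-1}$ unless the forcing $f_l$ interferes.
For tanh, the accumulated forcing is $O(l^{1/2})$ by a crude estimate, while $\kappa>\frac12$ because $\tan x>x$.
This is why no finer information about the tanh covariance is needed.

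\section{Theoretical Results}

Table \ref{tab} summarizes the laws.

\begin{table}[ht]
\centering
\caption{The depth laws. The cosine rates for tanh and for $\alpha<1$ are subject to the corrections described below. The last gradient entry requires $\alpha>\frac12$.}
\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
 & Tanh, RRN & Tanh, FRN & ReLU & $\alpha$-ReLU, $\alpha<1$\\
\midrule
$p_l$ & $\Theta(l)$ & $\Theta(l)$ & $\Theta(B^l)$ & $\Theta(l^{1/(1-\alpha)})$\\
$s_l$ & $\Theta(l)$ & $\Theta(l)$ & $\Theta(l^{-2}B^l)$ & $\Theta(l^{1/(1-\alpha)})$\\
$e_l-\lim_k e_k$ & $\Theta(l^{2/\pi-1})$ & $\Theta(l^{-\delta^*})$ & $\Theta(l^{-2})$ & $\Theta(l^{-\mu})$\\
$\chi_0/\chi_l$ & $\exp\Theta(\sqrt l)$ & $\exp\Theta(\sqrt l)$ & $B^l$ & $\Theta(l^R)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tanh}

\paragraph{Forward dynamics.}
The exponent is $\delta^*=1-\kappa$ (Theorem \ref{thm:tf}).
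The coefficient of the leading term can vanish, but for at most one $e_0$, because any two solutions of \eqref{eq:avg} stay $l^{-\delta^*+o(1)}$ apart.
This exception is missing from \cite{ys}, and it occurs even when all variances and $e_0$ are positive (Proposition \ref{prop:exc}).

\paragraph{Backward dynamics.}
The corrections to the length and the logarithm of the gradient are both governed by $\sum_{k\le l}q_k^{-1/2}$.
One expansion of this sum gives all their constants (Theorems \ref{thm:tf} and \ref{thm:tb}).

\subsection{$\alpha$-ReLU}

\paragraph{Forward dynamics.}
For ReLU, lengths grow geometrically with ratio $B=1+vw/2$, and the cosine tends to $1$ (Theorem \ref{thm:rf}).
For $\alpha<1$ the homogeneous solution gives the exponent $\mu=(1-\kappa)/(1-\alpha)$ of \cite{ys}, again with at most one exceptional $e_0$.
The forcing is now the constant $wa(1-e^*)$, a term dropped in the linearization in \cite{ys}.
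When $a>0$ it caps the exponent at $\alpha/(1-\alpha)$ (Theorem \ref{thm:af}).
The cap has no effect for $\alpha\ge2-\sqrt3\approx0.268$, but it changes the answer for $\alpha\le\frac18$ (Proposition \ref{prop:mu}).

\paragraph{Backward dynamics.}
Up to summable errors, each layer changes $\log\chi_l$ by $-\alpha^2/(2\alpha-1)$ times the change in $\log q_l$.
The gradient law therefore follows from the leading order of the length (Theorem \ref{thm:ab}).

\section{Conclusion}

For tanh and for $\alpha<1$, the cosine laws are one statement: the deviation $\lambda_l-e^*q_l$ grows like $q_l^{\kappa}$, unless the forcing dominates it or its leading coefficient vanishes.
The activation enters through the growth of $q_l$, the slope $\kappa$ and the size of the forcing.

\paragraph{Open Problems.}
Is there a single value of $\alpha$ at which $\mu$ crosses $\alpha/(1-\alpha)$?
Which rates occur when $a>0$ and a tanh-like activation saturates so slowly that the forcing dominates?

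\appendix

\section{Statements of the Main Theorems}\label{app:list}

The standing assumptions of Section \ref{sec:prelim} apply throughout.
Gradient laws hold uniformly for $l\ge m\ge1$; note that $\chi_0/\chi_1$ is a constant.

\subsection{Tanh}

Write $C=\sqrt{2/\pi}$.

\begin{thm}\label{thm:tf}
Let $\phi$ be tanh-like. Then $p_l\sim(v+a)l$, $s_l=\Theta(l)$, and $e_l$ tends to the unique $e^*\in[0,1)$ with $(v+a)e^*=v\frac2\pi\arcsin e^*+a$. Moreover,
\[
\delta^*:=1-\frac2\pi\,\frac v{v+a}\,\frac1{\sqrt{1-(e^*)^2}}\in\Bigl[1-\frac2\pi,\frac12\Bigr).
\]
\begin{enumerate}
\item[(i)] Let $a=0$, as in an RRN. If $w\gamma_0+b\ne0$, then $\gamma_l=\check\Theta(l^{2/\pi})$ and $e_l=\check\Theta(l^{2/\pi-1})$. Otherwise $\gamma_l$ is constant.
\item[(ii)] Let $\phi=\tanh$. Then $e_l-e^*\sim C_0l^{-\delta^*}$ for all but at most one $e_0$. For an exceptional $e_0$, $e_l-e^*=O(l^{-1/2})$.
\item[(iii)] Let $\phi=\tanh$. Then $q_l=wp_l+O(1)$ and
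\[
p_l=(v+a)l-\frac{2Cv}{\sqrt{w(v+a)}}\sqrt l-\frac{C^2v^2}{w(v+a)^2}\log l+O(1).
\]
\end{enumerate}
\end{thm}

The FRN version of (iii) is worded in \cite{ys} for all tanh-like functions, but its constants are those of tanh: for $\tanh 2x$, the constant $C$ is halved.

\begin{thm}\label{thm:tb}
Let $\phi=\tanh$. Then $\log(\chi_m/\chi_l)=\mathcal A(\sqrt l-\sqrt m)+\mathcal B\log(l/m)+O(1)$, where
\[
\mathcal A=\frac43\,\frac{Cv\sqrt w}{\sqrt{v+a}},\qquad
\mathcal B=\frac4{9\pi}\,\frac{v^2}{v+a}\Bigl(\frac3{v+a}-w\Bigr).
\]
The same formula holds for $\chi^a$ and $\chi^v$. It holds for $\chi^b$ with $\mathcal B+\frac12$, and for $\chi^w$ with $\mathcal B-\frac12$, in place of $\mathcal B$.
\end{thm}

\subsection{$\alpha$-ReLU}

\begin{thm}\label{thm:rf}
Let $\phi=\psi_1$, $B=1+vw/2$ and $U=2\sqrt2/(3\pi)$. Then
\[
p_l=\Theta(B^l),\qquad 1-e_l\sim\Bigl(\frac{vwU}{4B}\,l\Bigr)^{-2},\qquad s_l=\Theta(l^{-2}B^l).
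\]
\end{thm}

\begin{thm}\label{thm:af}
Let $\phi=\psi_\alpha$ with $0<\alpha<1$. Then $p_l\sim[(1-\alpha)vw^\alpha\cV_\alpha l]^{1/(1-\alpha)}$, $s_l=\Theta(p_l)$, and $e_l$ tends to the unique fixed point $e^*\ne1$ of $J_\alpha$. Put $\mu=(1-J_\alpha'(e^*))/(1-\alpha)$.
\begin{enumerate}
\item[(i)] If $a=0$ or $\mu<\frac\alpha{1-\alpha}$, then $e_l-e^*\sim C_0l^{-\mu}$ for all but at most one $e_0$. For an exceptional $e_0$, $e_l-e^*=O(l^{-\mu-\eta})$ for some $\eta>0$.
\item[(ii)] If $a>0$ and $\mu=\frac\alpha{1-\alpha}$, then $e_l-e^*\sim C_0l^{-\mu}\log l$.
\item[(iii)] If $a>0$ and $\mu>\frac\alpha{1-\alpha}$, then $e_l-e^*\sim C_0l^{-\alpha/(1-\alpha)}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:ab}
For $\phi=\psi_1$,
\[
\chi_m=B^{l-m}\chi_l,\qquad \chi_m^a,\chi_m^b=\Theta(\chi_m),\qquad \chi_m^v,\chi_m^w=\Theta(B^l\chi_l).
\]
For $\phi=\psi_\alpha$ with $\frac12<\alpha<1$, and $R=\frac{\alpha^2}{(1-\alpha)(2\alpha-1)}$,
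\[
\chi_m^a=\chi_m=\Theta\bigl((l/m)^R\chi_l\bigr),\qquad \chi_m^b=\Theta(\chi_m/m),\qquad \chi_m^v,\chi_m^w=\Theta(m^{\alpha/(1-\alpha)}\chi_m).
\]
The variance of $\psi_\alpha'(Z)^2$ is finite exactly when $\alpha>\frac34$.
\end{thm}

\subsection{Necessity of the Corrections}

The next two results are not used in proving the theorems.
They show that the cosine laws are false without the qualifications above.

\begin{prop}\label{prop:exc}
In Theorems \ref{thm:tf}(ii) and \ref{thm:af}(i), an exceptional $e_0$ exists for every sufficiently large $p_0$, and it tends to $e^*$ as $p_0\to\infty$.
\end{prop}

\begin{prop}\label{prop:mu}
For $0<\alpha<1$ we have $(1-\alpha)/6\le\mu<(1-\alpha)/2$.
Hence Theorem \ref{thm:af} is in case (i) if $\alpha\ge2-\sqrt3$, and in case (iii) if $\alpha\le\frac18$ and $a>0$.
\end{prop}

In particular, the value $(1-\alpha)/2$, conjectured for $\mu$ in \cite{ys} from a plot, is a strict upper bound.

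\section{Proofs}\label{app:proofs}

\subsection{Preliminary Lemmas}

Let $Z,Z'$ be standard Gaussians of correlation $c=\cos\theta$, $0\le\theta\le\pi$.
Mehler's formula (see \cite[Section 8]{dfs}) says that if $\E F(Z)^2<\infty$ and $F$ has coefficients $F_n$ in the orthonormal Hermite basis, then
\begin{equation}\label{eq:mehler}
\E F(Z)F(Z')=\sum_{n\ge0}F_n^2c^n .
\end{equation}
In polar coordinates, $Z=r\cos\omega$ and $Z'=r\cos(\omega-\theta)$, with $\omega$ uniform and independent of $r$.
Thus $ZZ'=\frac12r^2(c+\cos(2\omega-\theta))$.
Also $2\E\psi_\alpha(Z)\psi_\alpha(Z')=\E\psi_\alpha(ZZ')$, by symmetry. Hence
\begin{equation}\label{eq:polar}
\E\sgn(ZZ')=1-\frac{2\theta}\pi=\frac2\pi\arcsin c,\qquad
J_\alpha(c)=\frac{\int_0^\pi\psi_\alpha(c+\cos\omega)\,d\omega}{\int_0^\pi\psi_\alpha(1+\cos\omega)\,d\omega}.
\end{equation}
The first identity is Sheppard's formula.

In the next three lemmas, $\phi$ is tanh-like or equals $\psi_\alpha$ with $0<\alpha<1$, and $\nu,K$ are as in \eqref{eq:K}.
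Put $H=w(v+a)$ and $A=vw\cV_\alpha$.

\begin{lemma}\label{lem:len}
We have $q_l\sim Hl$ for tanh-like $\phi$, and $q_l\sim[(1-\alpha)Al]^\nu$ for $\psi_\alpha$. In both cases $t_l\sim\nu/l$.
\end{lemma}

\begin{proof}
The increment $q_{l+1}-q_l=w(v\V\phi(q_l)+a)$ is a positive continuous function of $q_l>0$, so $q_l\to\infty$.
For tanh-like $\phi$ it tends to $H$ by dominated convergence.
For $\psi_\alpha$ we have $t_l\sim Aq_l^{\alpha-1}\to0$, so
\[
q_{l+1}^{1-\alpha}-q_l^{1-\alpha}\sim(1-\alpha)q_l^{1-\alpha}t_l\to(1-\alpha)A .
\]
Summing gives the claims on $q_l$, and those on $t_l$ follow.
\end{proof}

\begin{lemma}\label{lem:ker}
\leavevmode
\begin{enumerate}
\item[(a)] $K$ and each $K_l$ are power series with nonnegative coefficients of sum $1$, and are nondecreasing on $[-1,1]$.
\item[(b)] $\eps_l:=\sup_{[-1,1]}|K_l-K|$ tends to $0$. It is $O(q_l^{-1/2})$ for tanh and $O(q_l^{-\alpha})$ for $\psi_\alpha$.
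\item[(c)] There is $e^*\in[0,1)$ such that $K(c)-c$ has the sign of $e^*-c$ on $(-1,1)$, and $\kappa=K'(e^*)\in(0,1)$.
In the \emph{odd case}, where $\phi$ is tanh-like and $a=0$, all $K_l$ are odd and $e^*=0$. Otherwise $e^*>0$ and $K(-1)>-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The series come from \eqref{eq:mehler}, with $F=\sgn$ for the arcsine.
For tanh-like $\phi$ all nonconstant terms have odd degree, which gives monotonicity.
For $\psi_\alpha$, monotonicity is visible in \eqref{eq:polar}.

(b) For $\psi_\alpha$, $K_l-K=a(1-J_\alpha)/(v\cV_\alpha q_l^\alpha+a)$.
For tanh-like $\phi$ and every $c\in[-1,1]$, replacing the two factors by signs one at a time gives
\[
\bigl|\W\phi(q,cq)-\tfrac2\pi\arcsin c\bigr|\le2\,\E\bigl|\phi(\sqrt qZ)-\sgn Z\bigr|\to0 .
\]
The choice $c=1$ handles the denominator of $K_l$.
For tanh, the expectation is at most $(2\pi q)^{-1/2}\int_{\mathbb R}(1-|\tanh x|)\,dx$.

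(c) First, the left derivative of $K$ at $1$ exceeds $1$. For the arcsine it is infinite.
For $J_\alpha$, write $Z'=Z\cos\theta+Y\sin\theta$ with $Y$ an independent standard Gaussian.
As $\theta\to0$, $(\psi_\alpha(Z')-\psi_\alpha(Z))/\theta\to Y\psi_\alpha'(Z)$ almost surely. By Fatou's lemma,
\begin{equation}\label{eq:M}
\lim_{c\uparrow1}\frac{1-J_\alpha(c)}{1-c}
=\lim_{\theta\to0}\frac{\E(\psi_\alpha(Z')-\psi_\alpha(Z))^2}{\cV_\alpha\theta^2}
\ge\frac{\E\psi_\alpha'(Z)^2}{\cV_\alpha}=:M .
\end{equation}
Here $M=\infty$ for $\alpha\le\frac12$, and otherwise $M=\alpha^2\cV_{\alpha-1}/\cV_\alpha=\alpha^2/(2\alpha-1)>1$.

By (a), $K$ therefore has a positive coefficient of degree at least two, and is strictly convex on $[0,1]$.
Since $K(0)\ge0$ and $K(1)=1$, it has exactly one fixed point $e^*\in[0,1)$, with the stated signs on $[0,1)$ and with $\kappa<1$.
Also $\kappa\ge K'(0)>0$, since $\E ZF(Z)>0$ for $F=\sgn$ and $F=\psi_\alpha$.
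In the odd case, symmetry gives the sign for $c<0$.
Otherwise $K(0)>0$, and $c^n\ge c$ on $[-1,0]$ gives $K(c)-c\ge K(0)(1-c)>0$ there.
\end{proof}

\subsection{The Cosine Dynamics}

The forcing in \eqref{eq:lin} vanishes when $a=0$, since then either $K_l$ is odd and $e^*=0$, or $K_l=K$.
By Lemma \ref{lem:ker}(b) and its proof, it is $O(l^{-1/2})$ for tanh and equals $wa(1-e^*)$ for $\psi_\alpha$. Thus
\[
f_l=O(l^{\tau-1}),\qquad\text{with }\tau=\tfrac12\text{ for tanh and }\tau=1\text{ for }\psi_\alpha .
\]
In both cases $\tau<\nu$. Since $\kappa_l\ge0$, we can solve \eqref{eq:lin}:
\begin{equation}\label{eq:sol}
X_l=P_l\Bigl(X_1+\sum_{k<l}\frac{f_k}{P_{k+1}}\Bigr),\qquad P_l=\prod_{k<l}(1+\kappa_kt_k).
\end{equation}
The cosine is recovered from
\begin{equation}\label{eq:back}
e_l-e^*=\frac{X_{l+1}-b(1-e^*)}{q_{l+1}-b}.
\end{equation}

\begin{lemma}\label{lem:dyn}
\leavevmode
\begin{enumerate}
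\item[(a)] $c_l\to e^*$. Hence $e_l\to e^*$ and $s_l=\Theta(p_l)$.
\item[(b)] $P_l=l^{\kappa\nu+o(1)}$. For tanh and $\psi_\alpha$, $P_l\sim C_0l^{\kappa\nu}$.
\item[(c)] For tanh and $\psi_\alpha$, suppose $\tau<\kappa\nu$. Then $X_l\sim C_0l^{\kappa\nu}$ for all but at most one $e_0$, and $X_l=O(l^\tau)$ for an exceptional $e_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the odd case we may assume $c_1\ge0$ by symmetry, and then all $c_l\ge0$.
By \eqref{eq:avg}, all $c_l<1$.
Fix $x\in(e^*,1)$ and choose $L$ such that $K_l(x)\le x$ for $l\ge L$. Put $y=\max(x,c_L)<1$.
Convexity and $K_l(1)=1$ give $K_l(y)\le y$, so monotonicity gives $c_l\le y$ for all $l\ge L$.

The orbit thus stays in a compact interval, $[0,y]$ in the odd case and $[-1,y]$ otherwise, on which $K(c)-c$ has the sign of $e^*-c$. Moreover,
\[
c_{l+1}-c_l=\frac{t_l}{1+t_l}\bigl(K(c_l)-c_l+o(1)\bigr).
\]
Given $\eta>0$, for large $l$ every step is shorter than $\eta$, and every step taken at distance at least $\eta$ from $e^*$ moves toward $e^*$ by at least a fixed positive multiple of $t_l$.
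Since $\sum t_l=\infty$, the orbit comes within $\eta$ of $e^*$ and then stays within $2\eta$.

(b) By Lemma \ref{lem:ker}(a), $|K_l''(c)|$ and $|K''(c)|$ are at most $2(1-|c|)^{-3}$.
Comparing the difference quotients of $K_l$ and $K$ at $e^*$ with step $\sqrt{\eps_l}$ gives $K_l'(e^*)=\kappa+O(\sqrt{\eps_l})$, which is trivial if $\eps_l=0$. So near $e^*$,
\begin{equation}\label{eq:slope}
K_l'(c)=\kappa+O\bigl(|c-e^*|+\sqrt{\eps_l}\bigr).
\end{equation}
Hence $\kappa_l\to\kappa$, and $t_l\sim\nu/l$ gives $P_l=l^{\kappa\nu+o(1)}$.

For tanh and $\psi_\alpha$, \eqref{eq:sol} now gives $|X_l|\le l^{\max(\kappa\nu,\tau)+o(1)}$.
So $c_l-e^*=X_l/q_l$ is bounded by a negative power of $l$, and by \eqref{eq:slope} so is $\kappa_l-\kappa$.
Therefore $\log(1+\kappa_lt_l)-\kappa\log(1+t_l)$ is summable.
Since $\prod_{k<l}(1+t_k)=q_l/q_1$, we get $P_l\sim C_0q_l^\kappa$.

(c) The bracket in \eqref{eq:sol} converges, say to $\Lambda$. If $\Lambda\ne0$, then $X_l\sim\Lambda P_l$.
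If $\Lambda=0$, then $X_l=-P_l\sum_{k\ge l}f_k/P_{k+1}=O(l^\tau)$.
For two different values of $e_0$, the difference $\Delta_l$ of their deviations satisfies
\[
\Delta_1\ne0,\qquad \Delta_{l+1}=(1+\tilde\kappa_lt_l)\Delta_l,
\]
where $\tilde\kappa_l\ge0$ is the slope of the chord of $K_l$ between the two orbits.
By (a) and \eqref{eq:slope}, $\tilde\kappa_l\to\kappa$, so $|\Delta_l|=l^{\kappa\nu+o(1)}$.
The two deviations cannot both be $O(l^\tau)$.
\end{proof}

\subsection{Tanh}

\subsubsection{Forward Dynamics}

\begin{proof}[Proof of Theorem \ref{thm:tf}]
The opening claims follow from Lemmas \ref{lem:len}, \ref{lem:ker}(c) and \ref{lem:dyn}(a).
Write $e^*=\cos\theta$ with $0<\theta\le\pi/2$, and put $\rho=2v/(\pi(v+a))$.
The fixed point equation reads $1-\cos\theta=\rho\theta$, so
\[
1-\delta^*=\kappa=\frac\rho{\sin\theta}=\frac{\tan(\theta/2)}\theta\in\Bigl(\frac12,\frac2\pi\Bigr],
\]
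because $(\tan x)/x$ increases from $1$ to $4/\pi$ on $(0,\pi/4]$.

For (i), we have $e^*=0$, $\kappa=2/\pi$ and $f_l=0$.
Thus $w\gamma_l+b=(w\gamma_0+b)P_{l+1}$, and Lemma \ref{lem:dyn}(b) applies.
Part (ii) is Lemma \ref{lem:dyn}(c) with \eqref{eq:back}, since $\tau=\frac12<\kappa$.

For (iii), take $g=\sech^2$ or $\sech^4$, whose integrals over $\mathbb R$ are $2$ and $\frac43$.
The bound $|e^{-x^2/2q}-1|\le x^2/2q$ gives $\E g(\sqrt qZ)=(2\pi q)^{-1/2}\int g+O(q^{-3/2})$, that is,
\begin{equation}\label{eq:V}
\V\phi(q)=1-Cq^{-1/2}+O(q^{-3/2}),\qquad \V\phi'(q)=\tfrac23Cq^{-1/2}+O(q^{-3/2}).
\end{equation}
Let $S_l=\sum_{k\le l}q_k^{-1/2}=O(\sqrt l)$.
Then $p_l=(v+a)l-vCS_l+O(1)$ and $q_l=wp_l+O(1)$, so
\[
q_l^{-1/2}=(Hl)^{-1/2}+\tfrac12vwC(Hl)^{-3/2}S_l+O(l^{-3/2}).
\]
Summing gives $S_l=2\sqrt{l/H}+O(\log l)$. Substituting this and summing again gives
\begin{equation}\label{eq:S}
S_l=2\sqrt{l/H}+vwCH^{-2}\log l+O(1),
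\end{equation}
which proves (iii).
\end{proof}

\subsubsection{Backward Dynamics}

\begin{proof}[Proof of Theorem \ref{thm:tb}]
Put $D=\frac23Cvw$. By \eqref{eq:V} and $q_k=Hk+O(\sqrt k)$,
\[
\log(\chi_{k-1}/\chi_k)=Dq_k^{-1/2}-\frac{D^2}{2Hk}+O(k^{-3/2}).
\]
Sum over $m<k\le l$ and use \eqref{eq:S}.
This gives $\mathcal A=2D/\sqrt H$ and $\mathcal B=DvwC/H^2-D^2/(2H)$, which are the stated values.
The parameter gradients follow from \eqref{eq:model}, because $\V\phi(q_l)=\Theta(1)$, $\V\phi'(q_l)=\Theta(l^{-1/2})$ and $p_{l-1}=\Theta(l)$.
\end{proof}

\subsection{$\alpha$-ReLU}

\subsubsection{Forward Dynamics}

\begin{proof}[Proof of Theorem \ref{thm:rf}]
Here $q_{l+1}=Bq_l+wa$, so $q_l\sim QB^l$ with $Q>0$.
For $u=1-\cos\theta\in(0,2]$, \eqref{eq:polar} gives
\[
g(u):=J_1(1-u)-(1-u)=\frac{\sin\theta-\theta\cos\theta}\pi .
\]
Thus $0<g(u)\le u$, and $g(u)\sim\theta^3/(3\pi)\sim Uu^{3/2}$ as $u\to0$.
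Put $u_l=1-c_l$ and $y_l=q_lu_l/(QB^l)\sim u_l$.
Subtracting the recurrence for $\lambda_l$ from that for $q_l$ cancels the bias and leaves
\[
y_{l+1}=y_l\Bigl(1-\frac{vw}{2B}\,\frac{g(u_l)}{u_l}\Bigr).
\]
So $y_l$ is positive and decreasing.
Its limit is $0$, since otherwise $u_l$ would have the same positive limit and the bracket would tend to a number below $1$. Hence
\[
y_{l+1}^{-1/2}-y_l^{-1/2}\sim\frac{vw}{4B}\,\frac{g(u_l)}{u_l\sqrt{y_l}}\to\frac{vwU}{4B}.
\]
Sum this, and use $1-e_l=q_{l+1}u_{l+1}/(q_{l+1}-b)\sim y_{l+1}$ and $s_l=(1-e_l)p_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:af}]
The opening claims follow from Lemmas \ref{lem:len}, \ref{lem:ker}(c) and \ref{lem:dyn}(a).
Note that $\mu=\nu-\kappa\nu$ and $\alpha/(1-\alpha)=\nu-1$.
If $a=0$, then $X_l=X_1P_l$, and $X_1=0$ for at most one $e_0$.
If $a>0$ and $\kappa\nu>1$, Lemma \ref{lem:dyn}(c) applies.
In the remaining cases $f_l$ is a positive constant and the series in \eqref{eq:sol} diverges.
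By Lemma \ref{lem:dyn}(b), $X_l\sim C_0l\log l$ if $\kappa\nu=1$, and $X_l\sim C_0l$ if $\kappa\nu<1$.
In each case \eqref{eq:back} finishes the proof.
\end{proof}

\subsubsection{Backward Dynamics}

\begin{proof}[Proof of Theorem \ref{thm:ab}]
For $\alpha=1$, $\V\phi'=\frac12$ gives $\chi_{k-1}=B\chi_k$, while $\V\phi(q_m)$ and $p_{m-1}$ are $\Theta(B^m)$.

For $\frac12<\alpha<1$, with $M$ as in \eqref{eq:M}, we have $vw\V\phi'(q_k)=MAq_k^{\alpha-1}=M(t_k-wa/q_k)$. Hence
\[
\log(\chi_{k-1}/\chi_k)=M\log(q_{k+1}/q_k)+O(t_k^2+1/q_k).
\]
The error is summable by Lemma \ref{lem:len}.
So $\chi_m/\chi_l=\Theta((q_{l+1}/q_{m+1})^M)=\Theta((l/m)^{M\nu})$, and $M\nu=R$.
The parameter gradients follow from $\V\phi(q_m)=\Theta(m^{\nu-1})$, $\V\phi'(q_m)=\Theta(1/m)$ and $p_{m-1}=\Theta(m^\nu)$.
Finally, $\E\psi_\alpha'(Z)^4$ is finite exactly when $\int_0^1x^{4\alpha-4}\,dx$ is.
\end{proof}

This completes the proof of the depth laws.

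\subsection{Necessity of the Corrections}

\begin{proof}[Proof of Proposition \ref{prop:exc}]
If $a=0$, take $c_1=e^*$. Otherwise we use a standard shooting argument.
Let $\beta=\frac12$ for tanh and $\beta=\alpha$ for $\psi_\alpha$, so that $1-\beta<\kappa$.
The map $K_l$ depends on $l$ and $p_0$ only through $q_l$.
So for large $p_0$, the estimate \eqref{eq:slope} and a bound $\eps_l\le Gq_l^{-\beta}$ hold with constants independent of $l$ and $p_0$.

Choose $\kappa'\in(1-\beta,\kappa)$, and put $T=G/(\kappa'-1+\beta)$ and $I_l=\{c:|c-e^*|\le Tq_l^{-\beta}\}$.
For large $p_0$ and every $l$, we have $I_l\subset(-1,1)$ and $K_l'\ge\kappa'$ on $I_l$.
If $c_l=e^*\pm Tq_l^{-\beta}$, then \eqref{eq:lin} gives
\[
\pm X_{l+1}\ge q_l^{1-\beta}\bigl(T(1+\kappa't_l)-Gt_l\bigr)=Tq_l^{1-\beta}\bigl(1+(1-\beta)t_l\bigr)\ge Tq_{l+1}^{1-\beta}.
\]
So the image of $I_l$ under the continuous map \eqref{eq:avg} contains $I_{l+1}$.
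For each $n$, the set of $c_1$ with $c_l\in I_l$ for all $l\le n$ is therefore nonempty and compact.
These sets are nested, so some orbit stays in every $I_l$.
It has $X_l=O(q_l^{1-\beta})=o(q_l^\kappa)$ and is exceptional.

In both cases $e_0=(q_1c_1-b)/(q_1-b)\to e^*$ as $p_0\to\infty$, so $e_0$ is admissible for large $p_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mu}]
Let $d_n=\E\psi_\alpha(Z)\He_n(Z)$, where $\He_n$ is the monic Hermite polynomial.
Gaussian integration by parts gives $\E\psi_\alpha'(Z)\He_n(Z)=d_{n+1}$.
Together with $x\psi_\alpha'=\alpha\psi_\alpha$ and $x\He_n=\He_{n+1}+n\He_{n-1}$, this yields $d_{n+2}=(\alpha-n)d_n$.
By \eqref{eq:mehler}, $J_\alpha(c)=\cV_\alpha^{-1}\sum_nd_n^2c^n/n!$, so comparing coefficients gives
\[
(1-c^2)J_\alpha''+(2\alpha-1)cJ_\alpha'-\alpha^2J_\alpha=0\qquad(|c|<1).
\]
Thus $g(c)=c-J_\alpha(c)$ satisfies $(1-c^2)g''+(2\alpha-1)cg'-\alpha^2g=-(1-\alpha)^2c$.

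Integrate this by parts over $[e^*,1]$, using $g(e^*)=g(1)=0$ and $g'(e^*)=1-\kappa$.
The boundary term at $1$ vanishes, since convexity gives $0\le(1-c)J_\alpha'(c)\le1-J_\alpha(c)\to0$. We obtain
\[
1-\kappa+\frac{(1+\alpha)^2}{1-(e^*)^2}\int_{e^*}^1g=\frac{(1-\alpha)^2}2 .
\]
By strict concavity of $g$,
\[
0<\int_{e^*}^1g\le\tfrac12(1-\kappa)(1-e^*)^2\le\tfrac12(1-\kappa)\bigl(1-(e^*)^2\bigr).
\]
Hence $1-\kappa<(1-\alpha)^2/2\le3(1-\kappa)$, which is the claim on $\mu$.
Finally, $(1-\alpha)^2/2\le\alpha$ for $2-\sqrt3\le\alpha<1$, and $(1-\alpha)^2/6>\alpha$ for $\alpha\le\frac18$.
\end{proof}

\end{document}
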